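# Sign laws for the effect of correlations and short loops on the controllability of random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density $n_D$ of driver nodes needed to control a directed network often departs from the value predicted by its degree distribution. Here we prove in which direction correlations and short loops move it, in two general families of random networks. For configuration models with arbitrary blocks, arbitrary degree correlations and finite mean degree, the limit of $n_D$ is an explicit convex function of the link frequencies. At fixed out-in degree correlations no further block structure can lower $n_D$, and we find the exact interval of values that such structure can produce. For hidden-variable networks on $N$ nodes, with any geometry and any reciprocity, the expected $n_D$ equals the cavity prediction plus one loop term minus another. Both terms are nonnegative up to $O(N^{-1/2})$. At bounded mean degree, and discounting loops through hubs, the first term vanishes if and only if bi-fans are rare. The second vanishes if and only if feed-forward loops and their longer analogues are rare.

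---

The structural controllability of a network is governed by its maximum matching, and the degree distribution gives a first estimate of the number of driver nodes [1]. Pósfai, Liu, Slotine and Barabási asked what accounts for the error of this estimate [2]. Their simulations showed no systematic effect of clustering or modularity. Their expansion of the cavity equations for weak degree correlations gave a linear effect of out-in correlations, a quadratic effect of in-in and out-out correlations, and no effect of in-out correlations. This leaves two questions. Which of these observations are laws, valid at any correlation strength? And which short loops matter, given that the cavity method ignores all of them?

Rigorous work has mostly addressed tree-like networks. The matching density is determined by the local limit, and is known for configuration models [3, 4] and for bipartite models with two types on each side [5]. Salez proved concavity in the degree distribution for a class of graph parameters [6]. Ghasemi, Pósfai and D'Souza studied the extremes of $n_D$ over individual networks with given degrees [7]. For matchings in the presence of geometry, there is an exact solution on the line [8], a comparison of connection ranges [9], and a non-rigorous loop correction for Euclidean costs [10].

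In Sec. I A we write the cavity prediction in a form that is visibly convex. In Sec. I B we use it to decide which observations of Ref. [2] hold in general for block ensembles. In Sec. I C we identify the loops that affect $n_D$ in hidden-variable networks, and the sign of their effect. Section II discusses the scope of the results, and Sec. III contains the proofs.

## I. RESULTS

### A. Prediction based on the mixing pattern

We represent each node $v$ by two vertices, a *source* $v^+$ and a *target* $v^-$, and each link $u\to v$ by an edge between $u^+$ and $v^-$. If $\nu$ is the size of a maximum matching of this bipartite graph, the number of driver nodes is $N_D=\max(N-\nu,1)$ [1]. We set $n_D=1-\nu/N$, which differs from $N_D/N$ by at most $1/N$.

A *mixing pattern* $\mathcal M$ consists of:

- probability distributions $\lambda$ of source types $s$ and $\mu$ of target types $t$, on standard Borel spaces;
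- for each type, a degree distribution $p_s$ or $p_t$, with generating function $\varphi_s$ or $\varphi_t$ and mean $d_s$ or $d_t$;
- a finite measure $\pi(ds,dt)$, the number of links per node between the types, with marginals $d_s\lambda(ds)$ and $d_t\mu(dt)$.

For a function $a_s$, let $\bar a_t$ be its mean under $\pi$ conditioned on $t$. Define $\bar b_s$ from a function $b_t$ in the same way. The cavity prediction is

$$
\Phi(\mathcal M)=\sup_{0\le a\le1}F(a),\qquad F(a)=\int\psi_s(a_s)\,d\lambda+\int\varphi_t(1-\bar a_t)\,d\mu-1, \tag{1}
$$

where

$$
\psi_s(a)=\min_{0\le y\le1}\big[\varphi_s(1-y)+d_s\,a\,y\big]. \tag{2}
$$

For a type of fixed degree $j$, this gives $\psi_0=1$, $\psi_1(a)=a$, and $\psi_j(a)=ja-(j-1)a^{j/(j-1)}$ for $j\ge2$.

Let $q_s(j)=jp_s(j)/d_s$, and similarly for targets. The *out-in profile* of $\mathcal M$ is

$$
e(j,k)=\int q_s(j)\,q_t(k)\,d\pi ,
$$

the number of links per node that run from out-degree $j$ to in-degree $k$. A profile is itself a pattern, whose types are the degrees, with frequencies $P^{\rm out}$ and $P^{\rm in}$. We write $\Phi(e)$ for its value. The neutral profile $e_0(j,k)\propto jP^{\rm out}(j)\,kP^{\rm in}(k)$ has the same marginals as $e$. Its value $\Phi(e_0)$ is the prediction based on the degree distribution alone.

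### B. Networks with prescribed degrees

A *block ensemble* has countably many types, each with a fixed degree. We prescribe the number of vertices of each type and the number of links between each pair of types. Divided by $N$, these numbers converge to $\lambda$, $\mu$ and $\pi$, and the number of links per node converges to the total mass of $\pi$. Subject to these counts, the stubs are paired uniformly at random. A type may record both degrees of a node, its community, or any other label.

**Theorem 1.** *Consider a block ensemble with pattern $\mathcal M$ and out-in profile $e$.*

*(i) As $N\to\infty$, $n_D\to\Phi(\mathcal M)$ in probability.*

*(ii) For fixed types and type frequencies, $\Phi$ is convex in $\pi$.*

*(iii) We have*

$$
\Phi(e)\;\le\;\Phi(\mathcal M)\;\le\;1-\sum_{j,k\ge1}\frac{e(j,k)}{\max(j,k)}, \tag{3}
$$

*and every value in this interval is attained by a block ensemble with profile $e$.*

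*(iv) Suppose that $e$ is disassortative, in the sense that $\sum_{j\le J,\,k\le K}[e(j,k)-e_0(j,k)]\le0$ for all $J,K$. Then $\Phi(e)\ge\Phi(e_0)$.*

Part (i) extends the formulas of Refs. [3, 5]. The other parts have the following consequences.

*Modularity and in-out correlations.* Suppose that each type is a degree together with a label, and that $\pi=e(j,k)B(c,c')$ for a joint distribution $B$ of the labels. Then the labels do not change the unlabelled local limit, so $\Phi(\mathcal M)=\Phi(e)$ by Eq. (7) below. This covers macroscopic communities that mix independently of degree, and the in-out family of Ref. [2]. By Eq. (3), blocks that do interact with degree can only raise $n_D$ at fixed $e$.

*In-in and out-out correlations.* In the one-parameter families of Ref. [2], $\pi$ is linear in the correlation coefficient $r$, while the profile stays equal to $e_0$. By (ii) and (iii), the limit of $n_D$ is convex in $r$ and minimal at $r=0$. Hence it is nondecreasing in $|r|$ on each side of zero, over the entire admissible range.

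*Out-in correlations.* By (ii) and (iv), $n_D$ is nondecreasing along the segment from $e_0$ to any disassortative profile. On the assortative side, the decrease seen in the simulations of Ref. [2] is not a general law. Take

$$
P^{\rm out}(0,1,4)=(\tfrac38,\tfrac12,\tfrac18),\qquad P^{\rm in}(0,2,3)=(\tfrac7{12},\tfrac14,\tfrac16).
$$

For the neutral profile we may set $a_1=1$, by Lemma 1 below. Put $v=(1-a_4)/2\le\frac12$. Since $\psi_4'(1)=0$ and $\psi_4''\le-\frac43$,

$$
F\le\tfrac7{12}-\tfrac13v^2+\tfrac14v^2+\tfrac16v^3\le\tfrac7{12},
$$

so $\Phi(e_0)=7/12$. In the perfectly assortative profile $e(1,2)=e(4,3)=\frac12$, every link meets a target of degree 2 or a source of degree 4. Thus $\Phi(e)\ge5/8>7/12$.

*Optimal networks.* Reference [2] asks which structure minimizes the number of driver nodes. Among block ensembles with given degree distributions, it suffices by (iii) to optimize the out-in profile. By (ii) this is a convex problem, so every local optimum is global.

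### C. Networks with short loops

In a *hidden-variable network*, the $N$ nodes receive independent traits $x_i$ from a distribution $P$. Given the traits, different pairs of nodes are independent, and the link $i\to j$ has probability $W(x_i,x_j)$. The two links of a pair may be correlated in any way that depends on the two traits. There are no self-loops. Both $P$ and $W$ may depend arbitrarily on $N$, so the family includes geometric and hyperbolic networks, and networks with communities of bounded mean size.

The expected degrees are, up to a factor $1-1/N$,

$$
d^+(x)=N\!\int W(x,y)\,dP(y),\qquad d^-(x)=N\!\int W(y,x)\,dP(y),
$$

and we put $d=d^++d^-$. The pattern $\mathcal M_W$ has $\lambda=\mu=P$, Poisson degrees with means $d^\pm$, and $\pi=NW\,dP\,dP$. Let $e$ be its profile.

An *alternating cycle* of length $\ell\ge3$ consists of links

$$
x_1\to x_2\leftarrow x_3\to x_4\leftarrow\cdots x_\ell ,
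$$

closed by $x_1\to x_\ell$ if $\ell$ is even and by $x_\ell\to x_1$ if $\ell$ is odd. For $\ell=3$ this is the *feed-forward loop*, and for $\ell=4$ it is the *bi-fan* [11]. We measure the density of these cycles, discounting those through hubs, by

$$
c_\ell=N^{\ell-1}\int\prod_{\text{links}}W\;\,e^{-2\sum_i d(x_i)}\,dP^{\ell}. \tag{4}
$$

We also need the *split network*. It has $N$ sources and $N$ targets with $2N$ independent traits, and independent edges with probabilities $W$. Write $\bar n_D$ and $\bar n_D^{\rm split}$ for the expectations of $1-\nu/N$ in the original and the split network, and define

$$
\Delta_{\rm hid}=\Phi(\mathcal M_W)-\Phi(e),\qquad
\Delta_{\rm even}=\bar n_D^{\rm split}-\Phi(\mathcal M_W),\qquad
\Delta_{\rm odd}=\bar n_D^{\rm split}-\bar n_D .
$$

Then

$$
\bar n_D=\Phi(e)+\Delta_{\rm hid}+\Delta_{\rm even}-\Delta_{\rm odd}. \tag{5}
$$

**Theorem 2.** *Every hidden-variable network satisfies $\Delta_{\rm hid}\ge0$ and*

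$$
\Delta_{\rm even}\ge\frac{c_4}{4}-\frac1{\sqrt N},\qquad
\Delta_{\rm odd}\ge\sum_{m\ge1}\frac{c_{2m+1}}{(2m+1)(m!)^2}-\frac2{\sqrt N}. \tag{6}
$$

*Along any sequence of such networks with $N\to\infty$ and bounded mean degree:*

*(i) $\Delta_{\rm even}\to0$ if and only if $c_4\to0$.*

*(ii) $\Delta_{\rm odd}\to0$ if and only if $c_\ell\to0$ for every odd $\ell\ge3$.*

*(iii) If $c_4\to0$, both terms vanish, so $\bar n_D-\Phi(\mathcal M_W)\to0$.*

At bounded mean degree, therefore, only odd alternating cycles can bring $\bar n_D$ below $\Phi(e)$. When they are rare, the cavity prediction is asymptotically exact if and only if bi-fans are also rare.

Three examples illustrate the theorem. In each, the trait is a uniformly chosen group out of $N/\kappa$ groups, and the limiting in- and out-degrees are Poisson with mean $\kappa$. In each, $\Phi(\mathcal M_W)$ is the Erdős–Rényi value, which exceeds $e^{-\kappa}$ but is exponentially small in $\kappa$ [1].

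*Bi-fans.* Arrange the groups in a ring, and link every node to all nodes of the next group. There are no triangles, and all four degree correlations vanish in the limit. Nevertheless $\bar n_D\to\mathbb E|X-Y|/(2\kappa)$, where $X$ and $Y$ are independent Poisson variables with mean $\kappa$. This limit decays only as $(\pi\kappa)^{-1/2}$.

*Feed-forward loops.* Link every node to all other nodes of its own group. Only isolated nodes remain unmatched, so $\bar n_D\to e^{-\kappa}$. Here the odd term outweighs the even one.

*Clustering.* Modify the first example by arranging the groups in rings of three. This creates a positive density of cyclic triangles and leaves the limit of $\bar n_D$ unchanged. The clustering coefficient counts these triangles together with feed-forward loops, and it does not count bi-fans. It is therefore a poor indicator of the loop terms in Eq. (5).

## II. DISCUSSION

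We set out to find which structural features move $n_D$, and in which direction. In block ensembles, out-in correlations are the only feature that can lower it. All other block structure, including in-in and out-out correlations, raises it or leaves it unchanged. In hidden-variable networks, short loops contribute two further terms of opposite sign, and at bounded mean degree we have an exact criterion for each to vanish. This suggests that bi-fans and feed-forward loops should be counted separately when real networks are compared with randomized ones.

The lower bounds concern ensembles, and are not claimed for individually designed networks. Theorem 2 does not cover clustered networks with an exactly prescribed degree sequence. Its profile $e$ is computed from $W$, so any additional out-in correlation created by feed-forward loops is included in $\Delta_{\rm odd}$. Finally, the bounds in Eq. (6) decay exponentially with the degrees, and the first example shows that the true effect can be much larger. The magnitude of the loop terms remains open.

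## III. METHODS

### A. Standard tools

*Locality.* For graphs of bounded degree and any $\varepsilon>0$, a randomized rule of bounded radius finds a matching of expected size at least $\nu-\varepsilon|V|$ [12, 13]. Apply such a rule after deleting the vertices of large degree, and let $f$ be half the probability that a given vertex is matched. It follows that for every $\varepsilon>0$ there are a radius $R$ and a function $f$, with values in $[0,1]$, such that every finite graph satisfies

$$
\Big|\nu-\sum_v f(B_R(v))\Big|\le\varepsilon\,(|V|+|E|). \tag{7}
$$

Here $B_R(v)$ is the rooted ball of radius $R$. The *frequency* of a rooted graph $H$ is the number of vertices whose ball is isomorphic to $H$, divided by $2N$. We always record whether the root is a source or a target.

The *tree of a pattern* has as its root a source of type $s\sim\lambda$ or a target of type $t\sim\mu$, with equal probabilities. The degree of the root has the generating function $\varphi$ of its type. The number of children of any other vertex has the generating function $\varphi'/d$ of its type. Children receive independent types, drawn from $\pi$ conditioned on the type of the parent. By the usual exploration of stubs, the ball frequencies of a block ensemble converge in probability to the ball probabilities of its tree.

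*Substitutes and complements* [14]. For a bipartite graph $G$, new targets $r,r'$ and a new source $l$,

$$
\nu(G+r+r')+\nu(G)\le\nu(G+r)+\nu(G+r'), \tag{8}
$$

$$
\nu(G+l+r)+\nu(G)\ge\nu(G+l)+\nu(G+r). \tag{9}
$$

Call a target *free* if deleting it does not change $\nu$. By these inequalities, a free target remains free when we add targets or delete sources.

*Poisson processes* [15]. We use three facts about a Poisson process $\eta$ of finite intensity.

1. *Mecke formula.* The expectation of a sum over ordered tuples of distinct points is an integral against the intensity, with the tuple inserted into $\eta$.
2. *Differentiation.* If the intensity $\rho_\tau$ varies smoothly and $h$ has bounded increments, then $\frac d{d\tau}\mathbb Eh=\int\mathbb E[h(\eta+z)-h(\eta)]\,\dot\rho_\tau(dz)$.
3. *Harris–FKG inequality.* Two bounded functions that both increase with the points in one set, and both decrease with the points in its complement, have nonnegative covariance.

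In Secs. III D–F the numbers of nodes, sources and targets are Poisson, so that the traits form Poisson processes of intensity $\Lambda=NP$. Adding a vertex raises $\nu$ by 0 or 1. Hence this replacement changes $\mathbb E\nu$ by at most $\mathbb E|{\rm Po}(N)-N|\le\sqrt N$, in both the original and the split network.

### B. Properties of the cavity prediction

The cavity equations, for types of positive mean degree, are

$$
a_s=\varphi_s'(1-\bar b_s)/d_s,\qquad b_t=\varphi_t'(1-\bar a_t)/d_t. \tag{10}
$$

**Lemma 1.** *For any pattern, a solution of Eq. (10) satisfies*

$$
F(a)=\int\varphi_s(1-\bar b_s)\,d\lambda+\int\big[\varphi_t(1-\bar a_t)+\bar a_t\varphi_t'(1-\bar a_t)\big]d\mu-1. \tag{11}
$$

*For the pattern of a block ensemble, the supremum in Eq. (1) is attained at a solution.*

*Proof.* The convex function in Eq. (2) is stationary at $y=\bar b_s$, so $\psi_s(a_s)=\varphi_s(1-\bar b_s)+d_sa_s\bar b_s$. Moreover,

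$$
\int d_sa_s\bar b_s\,d\lambda=\int a_sb_t\,d\pi=\int\bar a_t\varphi_t'(1-\bar a_t)\,d\mu .
$$

This proves Eq. (11).

With countably many types, $F$ is continuous on a compact product of intervals, so it has a maximizer $a$. Define $b$ by the second equation in (10). Convexity of $\varphi_t$ gives, for all $a'$,

$$
F(a')-F(a)\ge\sum_s\lambda_s\big[\psi_s(a'_s)-\psi_s(a_s)-d_s\bar b_s(a'_s-a_s)\big].
$$

Each bracket is maximal at $a_s'=(1-\bar b_s)^{d_s-1}$, with $0^0=1$, and this maximizer is unique if $d_s\ge2$. We may therefore set $a_s=1$ for all types of degree one without decreasing $F$. After $b$ is recomputed, uniqueness forces the first equation in (10) for the remaining types. ∎

**Lemma 2.** *Every pattern $\mathcal M$ with profile $e$ satisfies $\Phi(\mathcal M)\ge\Phi(e)$.*

*Proof.* Given trial values $a_j$ for the profile, put $a_s=\sum_jq_s(j)a_j$. For every $y$,

$$
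\varphi_s(1-y)+d_sa_sy=\sum_jp_s(j)\big[(1-y)^j+ja_jy\big]\ge\sum_jp_s(j)\psi_j(a_j).
$$

Hence $\int\psi_s(a_s)\,d\lambda\ge\sum_jP^{\rm out}(j)\psi_j(a_j)$.

Let $\mu_k(dt)=p_t(k)\mu(dt)/P^{\rm in}(k)$. For $k\ge1$,

$$
\int\bar a_t\,d\mu_k=\frac{\sum_je(j,k)a_j}{kP^{\rm in}(k)}=\bar a_k .
$$

Jensen's inequality now gives

$$
\int\varphi_t(1-\bar a_t)\,d\mu=\sum_kP^{\rm in}(k)\int(1-\bar a_t)^k\,d\mu_k\ge\sum_kP^{\rm in}(k)(1-\bar a_k)^k .
$$

Add the two bounds and maximize over $(a_j)$. ∎

In particular, $\Delta_{\rm hid}\ge0$.

### C. Tree-like networks

The next lemma adapts the message-passing argument of Ref. [3].

**Lemma 3.** *If the expected ball frequencies of a sequence of random bipartite graphs converge to those of the tree of $\mathcal M$, then $\liminf\mathbb E\nu/N\ge1-\Phi(\mathcal M)$.*

*Proof.* On the tree, for sources $l$, targets $r$ and $\varepsilon\ge0$, consider

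$$
\xi_{l\to r}=\Big(1+\sum_{r'\ne r}\eta_{r'\to l}\Big)^{-1},\qquad
\eta_{r\to l}=\Big(\varepsilon+\sum_{l'\ne l}\xi_{l'\to r}\Big)^{-1},
$$

where the sums run over neighbors, $1/0=\infty$ and $1/\infty=0$. The induced map on $\xi$ is increasing in both $\xi$ and $\varepsilon$. Its iterates from $\xi\equiv1$ therefore decrease to a solution. As $\varepsilon\downarrow0$, these solutions decrease to a solution for $\varepsilon=0$. Each message depends only on the subtree behind it.

For $\varepsilon>0$, the weights

$$
w_{lr}=\frac{\xi_{l\to r}\eta_{r\to l}}{1+\xi_{l\to r}\eta_{r\to l}}
=\frac{\eta_{r\to l}}{1+\sum_{r'}\eta_{r'\to l}}
=\frac{\xi_{l\to r}}{\varepsilon+\sum_{l'}\xi_{l'\to r}}
$$

form a fractional matching. On a finite graph, compute the first expression after $n$ iterations. Divide it by the largest of 1 and the total weights at the two ends of the edge. This gives a fractional matching determined by balls of bounded radius. Its total weight is at most $\nu$, because the graph is bipartite. Letting $N\to\infty$, then $n\to\infty$, then $\varepsilon\to0$, we obtain

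$$
\liminf\frac{\mathbb E\nu}N\ge1-U,\qquad U=\mathbb E\Big(1+\sum_r\eta_{r\to l}\Big)^{-1}.
$$

Here $l$ is a root source and the messages are those for $\varepsilon=0$.

Let $a_s$ be the probability that a source of type $s$ sends $\xi>0$, and let $b_t$ be the probability that a target of type $t$ sends $\eta=\infty$. The first event means that no other incoming $\eta$ is infinite. The second means that no other incoming $\xi$ is positive. Thus $a$ and $b$ solve Eq. (10).

Give an edge the weight $\xi\eta/(1+\xi\eta)$ if $\xi>0$ and $\eta<\infty$, and weight zero otherwise. The total weight at a source is $1-(1+\sum\eta)^{-1}$ if all incoming $\eta$ are finite, and zero otherwise. The total weight at a target is 1 if at least two incoming $\xi$ are positive, and zero otherwise. The expected totals at a root source and at a root target both equal the $\pi$-integral of the expected edge weight. Hence

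$$
\int\varphi_s(1-\bar b_s)\,d\lambda-U=\int\big[1-\varphi_t(1-\bar a_t)-\bar a_t\varphi_t'(1-\bar a_t)\big]d\mu .
$$

By Eq. (11), $U=F(a)\le\Phi(\mathcal M)$. ∎

*Proof of Theorem 1.* (i) By Eq. (7), $\nu/N$ converges in probability to a constant that depends only on the unlabelled tree. In view of Lemma 3, it suffices to construct one sequence of graphs with this local limit and with $\nu/N\le1-\Phi(\mathcal M)+o(1)$.

Take a maximizing solution $(a,b)$ from Lemma 1. Each source of type $s$ gives each of its stubs, independently, a target type $t\sim\pi(\cdot|s)$ and an incoming bit that equals 1 with probability $b_t$. The outgoing bit of a stub is 1 exactly when all the other incoming bits at its vertex are 0. Targets do the same, with incoming bits that equal 1 with probability $a_s$.

Label each stub by $(s,t,A,B)$, where $A$ is the bit from source to target and $B$ is the opposite bit. By Eq. (10), on both sides the bits $A$ and $B$ are independent given $(s,t)$, with means $a_s$ and $b_t$. So each label has the same limiting frequency on the two sides. Pair stubs with equal labels uniformly at random, and discard the $o(N)$ surplus stubs.

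In the local limit of this graph, crossing an edge leads to a fresh vertex conditioned on the bit that it sends back. Given the types and the shape explored so far, the bits arriving from the unexplored part are independent, each with the law of the bit sent by an unconditioned vertex. Averaging over them removes the conditioning and restores the same property one generation later. The local limit, with bits forgotten, is therefore the tree of $\mathcal M$.

Let $I$ consist of the sources with no incoming 1 and the targets with at most one incoming 1. An edge at a source in $I$ has $A=1$ and $B=0$, so its target receives at least two 1s. Thus $I$ contains no edge, and $\nu\le2N-|I|$. By Eq. (11), $|I|/N\to1+\Phi(\mathcal M)$, as required.

(ii) For fixed $a$, the average $\bar a_t$ is linear in $\pi$, and $\varphi_t$ is convex. So $\Phi$ is a supremum of convex functions of $\pi$.

(iii) The lower bound is Lemma 2. The weights $1/\max(j,k)$ on edges between degrees $j$ and $k$ form a fractional matching, which gives the upper bound.

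To attain it, divide each degree class into marked and unmarked vertices. Let the edges with $j\ge k$ join marked sources to unmarked targets, and let those with $j<k$ join unmarked sources to marked targets. The marked vertices meet every edge and have density $\sum e(j,k)/\max(j,k)$. Disjoint unions of this ensemble with the ensemble of the profile itself give all intermediate values.

(iv) For $e_0$, the averages $\bar a$ and $\bar b$ do not depend on the degree. The maximizing solution $a_j=(1-\bar b)^{j-1}$, $b_k=(1-\bar a)^{k-1}$ is therefore nonincreasing in $j$ and $k$. Use this $a$ as a trial function for $e$, and bound each $(1-\bar a_k)^k$ by its tangent at $\bar a$. This gives

$$
\Phi(e)\ge\Phi(e_0)-\sum_{j,k}\big[e(j,k)-e_0(j,k)\big]a_jb_k .
$$

Up to additive constants, $a$ and $b$ are nonnegative combinations of the indicators of $j\le J$ and of $k\le K$. The constants drop out because $e-e_0$ has zero marginals. By hypothesis the sum is therefore nonpositive. ∎

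### D. The effect of bi-fans

We prove the first bound in Eq. (6) by an interpolation in the spirit of Ref. [16]. Its main step is a quantitative form of the fact that positively associated point processes have larger void probabilities than Poisson processes [17].

Fix a trial function $a$, and put $A(t)=\int W(s,t)a_s\,\Lambda(ds)=d^-(t)\bar a_t$. For $0\le\tau\le1$, let $G_\tau$ be the split network with source intensity $\tau\Lambda$ and target intensity $\mu_\tau=e^{-(1-\tau)A}\Lambda$. Let $\alpha=|V|-\nu$.

Adding a target $t$ raises $\alpha$ by the indicator $I_t$ that $t$ is free in $G_\tau+t$. Adding a source $s$ raises $\alpha$ by the indicator of $Z_s=0$, where $Z_s$ counts the free targets of $G_\tau$ adjacent to $s$. Hence

$$
\frac d{d\tau}\mathbb E\alpha(G_\tau)=\int\big[\mathbb P(Z_s=0)+a_sm_s\big]\Lambda(ds),\qquad
m_s=\int W(s,t)\,\mathbb EI_t\,\mu_\tau(dt)\le d^+(s). \tag{12}
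$$

Let $Z_s^t$ count the targets of $G_\tau$ adjacent to $s$ that are free in $G_\tau+t$. By Eq. (8), $Z_s^t\ge Z_s$. Put

$$
\delta_s=\int W(s,t)\,\mathbb P(I_t=1,\ Z_s=0,\ Z_s^t\ge1)\,\mu_\tau(dt).
$$

**Lemma 4.** $\mathbb P(Z_s=0)\ge e^{-m_s}(1+\delta_s/2)$.

*Proof.* Let $g(u)=\mathbb E(1-u)^{Z_s}$ for $0\le u\le1$. Both $I_t$ and $Z_s$ increase with the targets and decrease with the sources. The Harris–FKG inequality therefore gives

$$
\mathbb E\big[I_t(1-u)^{Z_s}\big]\le g(u)\,\mathbb EI_t. \tag{13}
$$

To justify this step, we attach the randomness of the edges to the points. Give each source $K$ independent uniform variables, and each target a uniform index in $\{1,\dots,K\}$. Decide each edge using the variable of its source selected by the index of its target. One further mark per point decides its edge to $s$ or $t$. The graph is now a function of a marked Poisson process, so Eq. (13) holds for it. When the indices are distinct, the edges have the correct law. This event has probability tending to one as $K\to\infty$, which proves Eq. (13).

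By the Mecke formula and Eq. (13),

$$
-g'(u)=\int W(s,t)\,\mathbb E\big[I_t(1-u)^{Z_s^t}\big]\mu_\tau(dt)\le m_s\,g(u)-u\,\delta_s .
$$

Here we used that $(1-u)^{Z_s}-(1-u)^{Z_s^t}$ is always nonnegative, and is at least $u$ when $Z_s=0<Z_s^t$. Thus $(e^{m_su}g)'\ge u\delta_s$. Integrate from 0 to 1, using $g(0)=1$. ∎

The event in the definition of $\delta_s$ occurs if $G_\tau$ contains a source $z$ and a target $r$ that form a bi-fan with $s$ and $t$, and none of the four vertices has any other edge. Indeed, $zr$ is then an isolated edge of $G_\tau$, while both $r$ and $t$ are free in $G_\tau+t$. At most one pair $(z,r)$ has this property, so the Mecke formula gives

$$
\delta_s\ge\tau\int W(s,t)W(s,r)W(z,r)W(z,t)\,e^{-d(s)-d(z)-d(r)-d(t)}\,\Lambda(dz)\,\mu_\tau(dr)\,\mu_\tau(dt).
$$

Since $m_s\le d(s)$ and $\mu_\tau\ge e^{-d}\Lambda$, it follows that $\int e^{-m_s}\delta_s\,\Lambda(ds)\ge\tau Nc_4$.

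By Eq. (2), $e^{-m_s}+a_sm_s\ge\psi_s(a_s)$. Also $\mathbb E\alpha(G_0)=\int e^{-A}d\Lambda$. Integrating Eq. (12) yields

$$
2N-\mathbb E\nu(G_1)\ge N\big[1+F(a)+c_4/4\big].
$$

Maximizing over $a$ and returning to fixed $N$ proves the bound on $\Delta_{\rm even}$.

### E. The effect of odd alternating cycles

Let $H_\tau$ contain whole nodes with intensity $\tau\Lambda$, and lone sources and lone targets each with intensity $(1-\tau)\Lambda$. Thus $H_0$ is the split network and $H_1$ is the original one. Differentiating,

$$
\frac d{d\tau}\mathbb E\nu(H_\tau)=\int\mathbb E\big[\nu(H_\tau+z^++z^-)-\nu(H_\tau+z^+)-\nu(H_\tau+z^-)+\nu(H_\tau)\big]\Lambda(dz).
$$

By Eq. (9) the bracket is nonnegative in every realization, whatever the correlation between reciprocal links.

Suppose that $z^+,x_2,\dots,x_{2m+1},z^-$ is a path whose inner vertices are lone, and that none of its $2m+2$ vertices has an edge to a vertex off the path. Chords are allowed. The inner vertices are $m$ sources and $m$ targets, and they have a perfect matching. Adding only one of $z^\pm$ cannot enlarge it, whereas adding both gives a matching of size $m+1$. So the bracket equals 1.

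If such a path exists, its vertex set is the component of $z^+$. Hence $m$ is unique, and there are at most $(m!)^2$ such paths. By the Mecke formula, their expected number, integrated over $z$, is at least $(1-\tau)^{2m}Nc_{2m+1}$. Therefore

$$
\frac d{d\tau}\mathbb E\nu(H_\tau)\ge N\sum_{m\ge1}\frac{(1-\tau)^{2m}c_{2m+1}}{(m!)^2}.
$$

Integrating over $\tau$ and returning to fixed $N$ proves the bound on $\Delta_{\rm odd}$. This completes Eq. (6), and with it the "only if" parts of Theorem 2.

### F. Networks with few alternating cycles

Assume first that $d(x)\le D$ for all $x$, with $D$ fixed. Let $\hat c_\ell$ denote the integral (4) without the exponential factor, so that $\hat c_\ell\le e^{2D\ell}c_\ell$.

*Bi-fans control all alternating cycles.* Regard $W$ as an integral operator on $L^2(\Lambda)$, with singular values $\sigma_i$. The Schur test gives $\sigma_i\le D$. Moreover, $\sum\sigma_i^2=\int W^2\,d\Lambda^2\le DN$ and $\sum\sigma_i^4=N\hat c_4$. The quantity $N\hat c_\ell$ is the trace of $(WW^*)^m$ for $\ell=2m$, and of $(WW^*)^mW$ for $\ell=2m+1$. By the Cauchy–Schwarz inequality,

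$$
\hat c_\ell\le\frac1N\sum_i\sigma_i^\ell\le D^{\ell-3}\sqrt{D\,\hat c_4}\qquad(\ell\ge3). \tag{14}
$$

*Comparison of balls.* Fix $R$. Let $p(H)$ and $p_{\rm split}(H)$ be the expected frequencies of a ball $H$ in the original and the split network. Let $p_{\rm tree}(H)$ be its probability in the tree of $\mathcal M_W$. Each of these sums to one over $H$. Call a vertex of $H$ *interior* if its distance from the root is less than $R$. By the Mecke formula,

$$
p_{\rm split}(H)=\frac1{2N|{\rm Aut}\,H|}\int\prod_{\rm edges}W\prod_{\text{non-edges}}(1-W)\;e^{-V}\,d\Lambda^{|H|}. \tag{15}
$$

The second product runs over non-adjacent source–target pairs. The exponent $V$ is the expected number of outside vertices adjacent to an interior vertex.

If $H$ is a tree, $p_{\rm tree}(H)$ is given by the same formula with two changes. The second product is absent, and $V$ is replaced by the sum of the expected degrees of the interior vertices, which is at least $V$. Now use $\prod(1-W)\ge1-\sum W$. Each subtracted term closes an even alternating cycle, and each vertex off that cycle integrates to at most $D$. Hence

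$$
p_{\rm split}(H)\ge p_{\rm tree}(H)-C_{H,D}\sum_{4\le\ell\le|H|,\ \ell\ \rm even}\hat c_\ell . \tag{16}
$$

To bound $p(H)$ from below for arbitrary $H$, count only balls whose vertices belong to distinct nodes. An outside node touches the interior only if its source or its target does, so the void probability is at least $e^{-V}$. It then suffices to require, in addition, that no link joins two nodes represented on the same side of $H$. Such a link, together with a shortest path in $H$ between these nodes, forms an odd alternating cycle. Extend this path to a spanning tree of $H$, bound the other factors by one, and integrate out the vertices off the cycle. This gives

$$
p(H)\ge p_{\rm split}(H)-C_{H,D}\sum_{3\le\ell\le|H|,\ \ell\ \rm odd}\hat c_\ell . \tag{17}
$$

In both the tree and the split network, the mean size of a ball is at most $\sum_{i\le R}D^i$. These distributions are therefore tight, and the one-sided bounds suffice for convergence in total variation. If the even densities $\hat c_\ell$ tend to zero, then $\|p_{\rm split}-p_{\rm tree}\|\to0$. If the odd densities do, then $\|p-p_{\rm split}\|\to0$.

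*The value on the tree.* Fix any $N$, $P$ and $W$, and consider the diluted split network with size $M$ and edge probabilities $(N/M)W$. Its pattern is $\mathcal M_W$, its expected degrees are bounded uniformly in $M$, and its cycle densities are at most $N^\ell/M$. By Eq. (16), its expected ball frequencies converge to $p_{\rm tree}$ as $M\to\infty$. Lemma 3 and Eq. (6) then show that its expected driver density converges to $\Phi(\mathcal M_W)$. When $d\le D$, Eq. (7) consequently gives

$$
\Big|\tfrac12\big[1-\Phi(\mathcal M_W)\big]-\sum_Hp_{\rm tree}(H)f(H)\Big|\le\varepsilon(1+D).
$$

The same estimate holds for $\mathbb E\nu/2N$ in the split and the original network, with $p_{\rm split}$ and $p$ in place of $p_{\rm tree}$. Let $N\to\infty$ and then $\varepsilon\to0$. If the odd densities vanish, Eq. (17) gives $\Delta_{\rm odd}\to0$. If $\hat c_4\to0$, Eqs. (14), (16) and (17) give both $\Delta_{\rm even}\to0$ and $\Delta_{\rm odd}\to0$.

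*Hubs.* Finally, assume only that $\int d\,dP\le K$. Delete all links at nodes with $d(x)>D$. These nodes have density at most $K/D$, so $\bar n_D$ and $\bar n_D^{\rm split}$ change by at most $2K/D$. The same holds for $\Phi(\mathcal M_W)$, since it is the limit for the diluted networks. The truncated network has $\hat c_\ell\le e^{2D\ell}c_\ell$, where $c_\ell$ refers to the network before truncation. Apply the bounded case and then let $D\to\infty$. This proves the "if" parts of (i) and (ii), and part (iii), of Theorem 2. ∎
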